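\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\W}{\mathcal W}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\finish}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\Large Tracking the trajectories of the Hodgkin--Huxley model\\[2pt]
by a relay acting on an arbitrarily small patch}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent Abstract. We study the Hodgkin--Huxley system in a smooth bounded connected domain of any dimension, with a current confined to a fixed, arbitrarily small open patch. We prove that every bounded initial state can be steered exponentially to every trajectory that the system can follow under a bounded current in the patch. No stability or smallness is assumed, and every rate below the slowest gating rate of the target is attained. The current can be generated by a relay feedback which uses the model and a finite, slightly noisy record of the patch. Its gain depends on a bound for the initial potential, and a sliding mode occurs inside the patch. For constant equilibria whose slowest gate affects the ionic current, and patches that are not dense, the rate cannot be improved and the potential cannot in general reach the target in finite time. Stationary and periodic targets sustained by a current of zero spatial mean can also be approached exponentially, in open loop, by such currents, although the linearized system need not then be stabilizable.}

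\bigskip

MSC2020 Subject classification: 35K57, 35Q92, 93B52, 93C20, 93D23, 92C30

\section{Introduction}

The Hodgkin--Huxley (HH) equations \cite{HH} couple a parabolic equation for the membrane potential $v$ with ordinary differential equations for the gates $w=(w_1,\dots,w_K)$ of the ionic channels. With unit capacitance they read
\begin{align}
&v_t-\delta\Delta v+f_1(w)v=f_2(w)+I_C &&\mbox{in }Q,\label{v}\\
&(w_k)_t=\alpha_k(v)(1-w_k)-\beta_k(v)w_k &&\mbox{in }Q,\quad k=1,\dots,K,\label{w}\\
&\partial_\nu v=0\ \mbox{ on }\partial\Omega,\qquad (v,w)(0)=(v_0,w_0).\label{bc}
\end{align}
Here $Q=(0,\infty)\times\Omega$, the set $\Omega\subset\mathbb R^d$ is a smooth bounded connected domain, $\delta>0$, and $I_C$ is the applied current. An axon corresponds to $d=1$ and a tissue to $d=2,3$. In the classical model $w=(n,m,h)$,
\[
f_1=g_{\rm K}n^4+g_{\rm Na}m^3h+g_l,\qquad
f_2=g_{\rm K}V_{\rm K}n^4+g_{\rm Na}V_{\rm Na}m^3h+g_lV_l,
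\]
and $\alpha_k,\beta_k$ are smooth positive functions, some of which grow exponentially.

Motivated by the suppression of repetitive firing, Cavaterra, En\u{a}chescu and Marinoschi \cite{CEM} proved, for $d=1$, that the relay $I_C\in-\rho\,\mathrm{sign}(v-v^*)$ with a large gain $\rho$ brings $v$ to a prescribed function $v^*(t,x)$ in finite time. This law measures the potential and injects current at every point of the fibre. An electrode reaches only a small region $\omega$, and the membrane outside $\omega$ remains excitable. We ask which evolutions of the whole membrane can be imposed from $\omega$.

The difficulty lies in the gates, which do not diffuse and act as a memory. Memory generally prevents exact controllability from a fixed region \cite{GI}, and the positive results in \cite{CZZ}, \cite{KS} use a region which sweeps the domain. For systems of FitzHugh--Nagumo type, local stabilization was obtained near equilibria in \cite{BK}, \cite{CDM} and near trajectories in \cite{BKR}. The explicit feedbacks of \cite{KR}, \cite{R}, \cite{KMR} treat parabolic--ODE systems, large data and memory terms by distributing sufficiently many actuators over the domain. The funnel controller of \cite{BBPR} makes finitely many outputs follow a reference. We know of no published result which steers arbitrary states of (\ref{v})--(\ref{bc}) to arbitrary trajectories from one fixed small region.

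We call \emph{target} any solution $(v^*,w^*)$ on $[0,\infty)$ produced by a bounded current supported in $\omega$. This includes all equilibria, stable or not, and all spontaneous firing patterns. Up to errors tending to zero, these are the only evolutions that such a current could impose. Each target has a slowest gating rate $\kappa^*>0$, equal to $\min_k(\alpha_k+\beta_k)(v^*)$ when $v^*$ is constant. For bounded initial potentials, initial gates in $[0,1]$, and kinetics which include the classical ones with arbitrary positive conductances, we prove the following.

\begin{itemize}
\item Every state can be steered to every target, uniformly in $\Omega$, at every exponential rate $\gamma<\kappa^*$ (Theorem 3.1).
\item This can be done by the localized relay
\begin{equation}\label{relay}
I_C\in-\rho\,1_\omega\,\mathrm{sign}(v-v^c),\qquad \mathrm{sign}\,0=[-1,1],
\end{equation}
whose command potential $v^c$ is updated periodically from the model and a finite record of the patch. Small measurement errors are tolerated. As in \cite{CEM}, the gain depends on the target and on a bound for $v_0$ (Theorem 3.2).
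\item If $\omega$ is not dense and the target is a constant equilibrium whose slowest gate affects the ionic current, then for some initial data even the potential alone cannot converge at a rate above $\kappa^*$ (Theorem 3.3).
\item For stationary or periodic targets whose own current has zero spatial mean, convergence at any rate below $\min\{\kappa^*,g_l\}$ is possible in open loop under the constraint $\int_\Omega I_C\,dx=0$ of extracellular stimulation (Theorem 4.1).
\end{itemize}

These are existence results. The gain is not estimated explicitly, and $v^c$ is obtained from a fixed point theorem.

The proofs rest on two observations. First, the deviation of the ionic current from that of a bounded reference is dominated, at each point $x$, by a fading maximum of the past deviations of the potential at $x$. The constant does not depend on the size of these deviations, despite the growth of the rates. Second, by superposing Carleman estimates on many overlapping time windows, we construct a right inverse of the controlled heat operator which makes this maximum arbitrarily small in a weighted norm on the whole half-line.

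Several tools are borrowed. The Carleman estimate and its use through duality and a fixed point come from Fursikov and Imanuvilov \cite{FI}, and the weighted energy estimates follow \cite{FG}. The absorption of a memory term by a weight monotone in time goes back to Bukhgeim and Klibanov \cite{BuK}. Controls are regularized by a cut-off as in \cite{BGP}, and the feedback follows the moving horizon principle of \cite{MM}.

We proceed in two steps. In Section 2 we treat a scalar heat equation with a general memory term. In Section 3 we pass to the complete system, construct the feedback and discuss the optimality of the rate. Currents of zero mean are considered in Section 4.

\head{Notation.} We fix a nonempty open set $\omega\subset\Omega$ and a ball $\omega_0$ with $\overline{\omega}_0\subset\omega$. We write $P=\partial_t-\delta\Delta$, $H=L^2(\Omega)$, $V=H^1(\Omega)$,
\[
W=\{q\in H^2(\Omega);\ \partial_\nu q=0\},\qquad
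\W(0,T)=H^1(0,T;H)\cap L^2(0,T;W).
\]
If $q\in\W(0,T)$, then $q(\cdot,x)$ is continuous for a.e.\ $x$. The symbol $\|\cdot\|$ denotes the $L^2$ norm in space and time, and $\|\cdot\|_\infty$ the largest of the $L^\infty$ norms of the components. Constants $C$ may change from line to line.

\section{The simplified problem}

Fix $0<\gamma<\kappa$ and $\Lambda>0$, and define the fading maximum
\[
\M q(t,x)=\sup_{0<s\le t}e^{-\kappa(t-s)}|q(s,x)|.
\]
We consider the problem
\begin{equation}\label{scalar}
Pq=\F[q]+R+u\ \mbox{ in }Q,\qquad \partial_\nu q=0,\qquad q(0)=0,
\end{equation}
where $\F$ acts on measurable functions which are continuous in $t$ for a.e.\ $x$. We assume the following properties:
\begin{itemize}
\item[(i)] $\F[q]$ is measurable, $\F[q](\cdot,x)$ depends only on $x$ and $q(\cdot,x)$, and $\F[q_i](\cdot,x)\to\F[q](\cdot,x)$ pointwise if $q_i(\cdot,x)\to q(\cdot,x)$ locally uniformly;
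\item[(ii)] $|\F[q]|\le\Lambda\M q$;
\item[(iii)] $R=0$ for $t<1$ and $|R|\le R_0e^{-\kappa t}$.
\end{itemize}
The number $\Lambda$ is arbitrary. In this section the constants depend only on $\Omega,\omega,\delta,\gamma,\kappa,\Lambda$.

We use the Carleman estimate with Neumann conditions (\cite[Ch.~I]{FI}, \cite[Theorem~1]{FGGP}), with the second large parameter fixed. There exist a strictly positive $a\in C^2(\overline\Omega)$ and $C,N_0$ such that, for $N\ge N_0$ and
\[
\sigma(t)=\frac{N^2}{t(1-t)},\qquad E(t,x)=e^{\sigma(t)a(x)},\qquad \mu=\sigma^{-3/2}E,
\]
every $\phi\in\W(0,1)$ satisfies, with either sign,
\begin{equation}\label{carleman}
\|\sigma^{-1/2}E^{-1}\phi_t\|+\|\mu^{-1}\phi\|
\le C\big(\|E^{-1}(\phi_t\pm\delta\Delta\phi)\|+\|1_{\omega_0}\mu^{-1}\phi\|\big).
\end{equation}
We take $N\ge4$ to be an integer so large that $r\mapsto r^{-2}e^{ra(x)}$ increases for $r\ge4N^2$. Then $E$ and $\mu$ decrease in $t$ on $(0,1/2]$ and increase on $[1/2,1)$. Since $0\le\sigma(t)-\sigma(1/2)\le22$ for $|t-1/2|\le1/N$, we have
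\begin{equation}\label{flat}
E(t,x)\le CE(\tfrac12,x),\quad \mu(t,x)\le C\mu(\tfrac12,x)\qquad\mbox{for }|t-\tfrac12|\le\tfrac1N.
\end{equation}
Moreover $|\sigma'|\le\sigma^2$, so every weight $b=\sigma^iE^{\pm2}$, with $i$ fixed, satisfies
\begin{equation}\label{der}
|\nabla b|\le C\sigma b,\qquad |b_t|\le C\sigma^2b.
\end{equation}
Until $N$ is fixed, all constants are independent of it.

\head{Lemma 2.1.} \textit{Every $\phi\in\W(0,1)$ satisfies
\begin{equation}\label{supobs}
\Big\|\sup_{0<t<1}E^{-1}|\phi|\Big\|_H\le\frac CN\big(\|E^{-1}P\phi\|+\|1_{\omega_0}\phi\|\big).
\end{equation}
Moreover, to each $F$ with $\mu F\in L^2((0,1)\times\Omega)$ one can associate linearly $q\in\W(0,1)$ and $u$, vanishing outside $\omega_0$, such that $Pq=F+u$, $q(0)=q(1)=0$ and}
\begin{equation}\label{supcon}
\|\mu u\|\le C\|\mu F\|,\qquad \Big\|\sup_{0<t<1}\mu|q|\Big\|_H\le\frac CN\|\mu F\|.
\end{equation}

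\head{Proof.} Integrating $\partial_t(\sigma E^{-2}\phi^2)$ and using (\ref{der}), we get for a.e.\ $x$
\[
\sup_t\sigma E^{-2}\phi^2\le C\int_0^1E^{-2}(\sigma^3\phi^2+\sigma^{-1}\phi_t^2)\,dt .
\]
As $\sigma\ge4N^2$ and $\mu^{-1}\le C$, (\ref{supobs}) follows from (\ref{carleman}).

Let $P^*=-\partial_t-\delta\Delta$. By (\ref{carleman}), the functional
\[
(E^{-1}P^*\phi,\ 1_{\omega_0}\mu^{-1}\phi)\longmapsto\iint F\phi,\qquad\phi\in\W(0,1),
\]
is well defined, with norm at most $C\|\mu F\|$. The Riesz theorem on the closure of its domain gives $q$ and $u=1_{\omega_0}u$, linear in $F$, with
\[
\|Eq\|+\|\mu u\|\le C\|\mu F\|,\qquad \iint qP^*\phi=\iint(F+u)\phi\quad\mbox{for all }\phi\in\W(0,1).
\]
No condition is imposed on $\phi$ at $t=0,1$. Hence $q\in\W(0,1)$ is the solution of $Pq=g:=F+u$ with $q(0)=0$, and $q(1)=0$.

We multiply this equation by $\sigma^{-2}E^2q$, and then by $\sigma^{-4}E^2q_t$. Integration by parts, (\ref{der}) and Young's inequality give
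\begin{align*}
\|\sigma^{-1}E\nabla q\|&\le C\big(\|Eq\|+\|\sigma^{-2}Eg\|\big)\le C\|\mu F\|,\\
\|\sigma^{-2}Eq_t\|&\le C\big(\|\sigma^{-1}E\nabla q\|+\|\sigma^{-2}Eg\|\big)\le C\|\mu F\|.
\end{align*}
As in the first part,
\[
\int_\Omega\sup_t\sigma^{-2}E^2q^2\,dx\le C\big(\|Eq\|^2+\|\sigma^{-2}Eq_t\|^2\big)\le C\|\mu F\|^2.
\]
To justify these three estimates, replace $\sigma$ in the weights by $\min\{\sigma,r\}$, which preserves (\ref{der}), and let $r\to\infty$. There are no boundary terms, because $q(0)=q(1)=0$ and $\partial_\nu q=0$. Since $\mu^2\le\sigma^{-2}E^2/(4N^2)$, we obtain (\ref{supcon}).\finish

The next lemma converts integral bounds into uniform ones.

\head{Lemma 2.2.} \textit{Let $O$ be relatively open in $\overline\Omega$. Let $q\in\W(0,T)$ satisfy $q(0)=0$ and
\begin{equation}\label{ineq}
|Pq|\le\Lambda\M q+R_0e^{-\kappa t}
\end{equation}
in $(0,T)\times O$. Put $A=R_0+\|e^{\gamma t}\M q\|$. Then for every compact $O_1\subset O$,
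\[
|q|+|\nabla q|\le CAe^{-\gamma t}\quad\mbox{in }(0,T)\times O_1,
\]
where $C$ depends also on $O$ and $O_1$, but not on $T$.}

\head{Proof.} Extend $q$ by zero to $t<0$. Suppose that, for some $r\ge2$,
\begin{equation}\label{boot}
\|\M q\|_{L^r((t-1,t)\times O_1)}\le CAe^{-\gamma t}\quad\mbox{for all $t\le T$ and all compact }O_1\subset O.
\end{equation}
This holds for $r=2$. The local $L^r$ estimates for the heat equation, in the interior and at a Neumann boundary \cite[Ch.~IV]{LSU}, give the same bounds for the $W^{2,1}_r$ norms of $q$. By the parabolic Sobolev embedding they also hold for its $L^{r(1+2/d)}$ norms. Put $r_1=1+(r-1)(1+2/d)$. From
\[
\sup_{(t-1,t)}|q|^{r_1}\le\int_{t-1}^t\big(|q|^{r_1}+r_1|q|^{r_1-1}|q_t|\big)ds
\]
and H\"older's inequality we get $\|\sup_{(t-1,t)}|q|\|_{L^{r_1}(O_1)}\le CAe^{-\gamma t}$. Since
\[
\M q(t)\le\sum_{i\ge0}e^{-\kappa i}\sup_{(t-i-1,t-i)}|q|
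\]
and $\kappa>\gamma$, (\ref{boot}) holds with $r_1$ in place of $r$. After finitely many steps $r>d+2$, and then the $W^{2,1}_r$ norm bounds $q$ and $\nabla q$ uniformly.\finish

\head{Theorem 2.1.} \textit{Let} (i)--(iii) \textit{hold. There exist $u$, vanishing outside $\omega$, and a solution $q$ of} (\ref{scalar}), \textit{belonging to $\W(0,T)$ for all $T$, such that}
\[
|q|+|u|\le CR_0e^{-\gamma t}\quad\mbox{a.e.\ in }Q.
\]

\head{Proof.} We first construct a right inverse with small norm, then apply a fixed point theorem, and finally regularize the control. Set
\[
\varpi(t,x)=\mu(\min\{t,\tfrac12\},x),\qquad \|F\|_{\mathcal H}=\|e^{\gamma t}\varpi F\|_{L^2(Q)},
\]
and let $\mathcal H$ be the corresponding Hilbert space. The weight $\varpi$ is nonincreasing in $t$ and has a positive lower bound. Put $\tau_j=j/N$ and divide the half-line into
\[
I_0=(0,\tfrac12],\qquad I_j=(\tfrac12+\tau_{j-1},\tfrac12+\tau_j],\quad j\ge1.
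\]
On the window $(\tau_j,\tau_j+1)$ let $\mu_j(t,x)=\mu(t-\tau_j,x)$. The monotonicity of $\mu$ and (\ref{flat}) give
\begin{equation}\label{comp}
\varpi\le\mu_j\ \mbox{ on }(\tau_j,\tau_j+1),\qquad \mu_j\le C\varpi\ \mbox{ on }I_j.
\end{equation}

For $F\in\mathcal H$ we apply Lemma 2.1 on the $j$th window to $F1_{I_j}$, and extend the resulting pair $(q_j,u_j)$ by zero. The locally finite sum $q=\mathcal SF:=\sum_jq_j$ satisfies $q(0)=0$ and $Pq=F$ outside $\omega_0$. The linear map $\mathcal S$ is bounded from $\mathcal H$ to each $\W(0,T)$. By (\ref{supcon}) and (\ref{comp}),
\[
\Big\|\sup_t\varpi|q_j|\Big\|_H\le\frac CNe^{-\gamma\tau_j}F_j,\qquad F_j:=\|F1_{I_j}\|_{\mathcal H}.
\]
As $\varpi$ is nonincreasing, $\varpi\M q\le\M(\varpi q)$. Therefore
\[
e^{\gamma t}\|\varpi\M q(t)\|_H\le\frac CN\sum_{\tau_j\le t}e^{-(\kappa-\gamma)(t-\tau_j)}F_j .
\]
The sum of the exponentials on the right is at most $CN$. Applying the Cauchy--Schwarz inequality and integrating in $t$, we obtain
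\begin{equation}\label{gain}
\|\M\mathcal SF\|_{\mathcal H}^2\le\frac CN\sum_jF_j^2=\frac CN\|F\|_{\mathcal H}^2 .
\end{equation}

We now fix $N$ so that $\Lambda\|\M\mathcal SF\|_{\mathcal H}\le\frac12\|F\|_{\mathcal H}$. By (iii), $\|R\|_{\mathcal H}\le CR_0$. By (ii), the map $\Psi(F)=\F[\mathcal SF]+R$ sends the closed ball of radius $2\|R\|_{\mathcal H}$ into itself.

Let $F_i\to F$ weakly in this ball and put $p_i=\mathcal S(F_i-F)$. For each $T$, the sequence $p_i$ is bounded in $\W(0,T)$ and tends to zero strongly in $L^2$, by the Aubin--Lions lemma. Hence
\[
\int_\Omega\sup_{t\le T}p_i^2\,dx\le2\|p_i\|\,\|(p_i)_t\|\to0 .
\]
By (i), every subsequence has a further subsequence along which $\Psi(F_i)\to\Psi(F)$ a.e. These functions are bounded in $\mathcal H$, so $\Psi(F_i)\to\Psi(F)$ weakly. The ball is weakly compact and metrizable, and the Schauder--Tychonoff theorem provides a fixed point $F$. The function $\overline q=\mathcal SF$ satisfies
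\[
P\overline q=\F[\overline q]+R\ \mbox{ outside }\omega_0,\qquad \|e^{\gamma t}\M\overline q\|\le CR_0 .
\]

Choose $\zeta\in C_c^\infty(\omega)$ equal to $1$ near $\overline\omega_0$. Lemma 2.2, with $O=\overline\Omega\setminus\overline\omega_0$, gives $|\overline q|+|\nabla\overline q|\le CR_0e^{-\gamma t}$ on the support of $1-\zeta$. Then $q=(1-\zeta)\overline q$ solves (\ref{scalar}) with
\[
u=(1-\zeta)\F[\overline q]-\F[q]-\zeta R+2\delta\nabla\zeta\cdot\nabla\overline q+\delta\,\overline q\,\Delta\zeta .
\]
This function vanishes outside $\omega$ by (i), and satisfies the required bound by (ii) and (iii).\finish

We now prove the corresponding result for observation.

\head{Theorem 2.2.} \textit{Let $T\ge2$ and let $q\in\W(0,T)$ be bounded. Assume that $q(0)=0$, that} (\ref{ineq}) \textit{holds in $(0,T)\times\Omega$, and that $|q|\le\varepsilon$ in $(0,T)\times\omega$. Then, with $C$ independent of $T$,}
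\[
\|\M q(T)\|_\infty\le C(R_0e^{-\gamma T}+\varepsilon).
\]

\head{Proof.} Extend $q$ by zero to $t<0$. This time we put $\tau_j=T-\frac12-j/N$,
\[
I_0=[\tau_0,T),\qquad I_j=[\tau_j,\tau_{j-1}),\qquad \varpi(t,x)=1/E(\max\{t-T+1,\tfrac12\},x).
\]
Let $\mu_j$ be the translate of $E^{-1}$ to the window $\Delta_j=(\tau_j-\frac12,\tau_j+\frac12)$. Then $\varpi$ is nonincreasing, $\mu_j\le\varpi$ on $\Delta_j$, and $\varpi\le C\mu_j$ on $I_j$ by (\ref{flat}). By (\ref{supobs}), the function $S_j=\sup_{t\in I_j}\varpi|q|$ satisfies
\[
\|S_j\|_H^2\le CN^{-2}\big(\|1_{\Delta_j}\varpi Pq\|^2+\varepsilon^2\big).
\]
We have $(\varpi\M q)^2(t)\le C\sum_{\tau_j\le t}e^{-2\kappa(t-\tau_j)}S_j^2$, and each time belongs to at most $N+1$ windows. Consequently
\[
\|e^{\gamma t}\varpi\M q\|^2\le C\sum_je^{2\gamma\tau_j}\|S_j\|_H^2
\le\frac CN\big(\|e^{\gamma t}\varpi Pq\|^2+e^{2\gamma T}\varepsilon^2\big).
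\]
We insert (\ref{ineq}) and fix $N$ so large that the term containing $\M q$ is absorbed. For $t\le\tau_0$ the weight $\varpi$ has a positive lower bound independent of $T$. Thus
\[
\|e^{\gamma t}\M q\|_{L^2((0,\tau_0)\times\Omega)}\le CA,\qquad A:=R_0+e^{\gamma T}\varepsilon.
\]
Set $b(t)=\sup_{s\le t}e^{\gamma s}\|q(s)\|_\infty$. Lemma 2.2 with $O=\overline\Omega$ gives $b(\tau_0)\le CA$. On $[\tau_0,T]$, the maximum principle and (\ref{ineq}) give $b(t)\le CA+C\int_{\tau_0}^tb\,ds$. Hence $b(T)\le CA$, and the result follows from $\M q(T)\le e^{-\gamma T}b(T)$.\finish

\section{The complete system}

We return to (\ref{v})--(\ref{bc}) and assume from now on:
\begin{itemize}
\item[(i)$_1$] $f_1,f_2\in C^2([0,1]^K)$ and $f_1\ge g_l>0$;
\item[(ii)$_1$] $\alpha_k,\beta_k\in C^2(\mathbb R)$ are positive, with no restriction on their growth.
\end{itemize}
We write $M_0=\max|f_2|/g_l$ and
\[
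\I(v,w)=f_1(w)v-f_2(w),\quad h_k=\alpha_k+\beta_k,\quad G_k(v,w)=\alpha_k(v)-h_k(v)w_k .
\]

\head{Definition 3.1.} A \emph{state} is a pair $y=(v,w)\in L^\infty(\Omega)\times L^\infty(\Omega;[0,1]^K)$. For a bounded current, a \emph{solution} on $[0,T]$ is a bounded state-valued function such that $v\in C([0,T];H)\cap L^2(0,T;V)$ solves (\ref{v}), (\ref{bc}) weakly and $w$ solves (\ref{w}) for a.e.\ $x$. A \emph{patch current} is a bounded current vanishing outside $\omega$. A \emph{target} is a solution $y^*$ on $[0,\infty)$ corresponding to a patch current $I^*$.

\medskip
We recall some standard facts. A unique local solution is obtained by contraction in $L^\infty$. It is global, since the gates remain in $[0,1]$ and the maximum principle gives
\begin{equation}\label{max}
\|v(t)\|_\infty\le\max\{\|v_0\|_\infty,\ M_0+\|I_C\|_\infty/g_l\}.
\end{equation}
For $t>0$ the potential is continuous, and locally in time it belongs to $W^{2,1}_r$ for all $r<\infty$. If two solutions have potentials bounded by $M'$ and their currents satisfy $(I_C-\widetilde I_C)(v-\widetilde v)\le0$, then
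\begin{equation}\label{gron}
\|y(t)-\widetilde y(t)\|_\infty\le e^{C(M')(t-s)}\|y(s)-\widetilde y(s)\|_\infty,\qquad t\ge s.
\end{equation}
Indeed, put $b(t)=\|y(s)-\widetilde y(s)\|_\infty+C(M')\int_s^t\|y-\widetilde y\|_\infty$. Testing with $(\pm(v-\widetilde v)-b)^+$ gives $|v-\widetilde v|\le b$, the gates obey the same bound, and Gronwall's lemma applies.

For bounded $v^c$, the system with the relay (\ref{relay}) is solved as in \cite{CEM}, by Yosida approximation, the bound (\ref{max}) and parabolic compactness. Its solution is unique by (\ref{gron}).

\head{Definition 3.2.} A potential $v$ has \emph{gating rate} $\kappa_1>0$, with constant $C_0$, if
\begin{equation}\label{rate}
\int_s^th_k(v(r,x))\,dr\ge\kappa_1(t-s)-C_0\qquad\mbox{for all $k$, $x$ and $s\le t$}.
\end{equation}
We denote by $\kappa^*$ the supremum of the gating rates of $v^*$. It is finite and positive, since $v^*$ is bounded.

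\medskip
In the following lemma only one of the two potentials has to obey a uniform bound. This is what makes our results global.

\head{Lemma 3.1.} \textit{Let $|\widetilde v|\le M'$, let $\widetilde v$ satisfy} (\ref{rate}), \textit{and define $\M$ with $0<\kappa<\kappa_1$. Let $q$ be measurable and bounded on bounded time intervals for a.e.\ $x$. Let $w,\widetilde w$ solve} (\ref{w}) \textit{with the potentials $v=\widetilde v+q$ and $\widetilde v$, and with initial values in $[0,1]^K$. Then
\begin{equation}\label{mem}
|w-\widetilde w|+|\I(v,w)-\I(\widetilde v,\widetilde w)|\le\Lambda\big(\M q+e^{-\kappa t}|w(0)-\widetilde w(0)|\big),
\end{equation}
where $\Lambda$ depends only on the kinetics and on $M',C_0,\kappa,\kappa_1$.}

\head{Proof.} Fix $x$ and $k$. Put $z=w_k-\widetilde w_k$ and $\lambda=\max\{h_k(v),h_k(\widetilde v)\}$. Then
\[
z_t+\lambda z=(\lambda-h_k(v))z+G_k(v,\widetilde w)-G_k(\widetilde v,\widetilde w).
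\]
The right-hand side is bounded in modulus by $C\lambda|q|$. If $|q|\le1$, this follows from local Lipschitz continuity, $|z|\le1$ and $\lambda\ge\min_{[-M',M']}h_k>0$. If $|q|>1$, each of its three terms is bounded by $\lambda$. Therefore
\[
|z(t)|\le e^{C_0-\kappa_1t}|z(0)|+C\,\M q(t)\int_0^t\lambda(s)e^{-\int_s^t(\lambda-\kappa)}ds .
\]
Writing $\lambda=(\lambda-\kappa)+\kappa$ and using (\ref{rate}), we see that the integral is at most $1+\kappa e^{C_0}/(\kappa_1-\kappa)$. This proves the bound for the gates. The bound for the current follows from
\[
\I(v,w)-\I(\widetilde v,\widetilde w)=f_1(w)q+\I(\widetilde v,w)-\I(\widetilde v,\widetilde w),
\]
because $f_1$ and $\widetilde v$ are bounded.\finish

\head{Theorem 3.1.} \textit{Let} (i)$_1$--(ii)$_1$ \textit{hold. Let $y^*$ be a target, $0<\gamma<\kappa^*$ and $M>0$. There is $C$ such that, for every $t_0\ge0$ and every state $y_0$ with $\|v_0\|_\infty\le M$, some patch current gives a solution with $y(t_0)=y_0$ and}
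\begin{equation}\label{open}
\|y(t)-y^*(t)\|_\infty+\|I_C(t)-I^*(t)\|_\infty\le Ce^{-\gamma(t-t_0)}\|y_0-y^*(t_0)\|_\infty,\quad t\ge t_0 .
\end{equation}

\head{Proof.} Choose $\gamma<\kappa<\kappa_1<\kappa^*$. We shall use only bounds on the target which are invariant under time translation, so we may take $t_0=0$. Put $e_0=\|y_0-y^*(0)\|_\infty$.

Let $y^0$ be the solution starting from $y_0$ with the current $I^*$. By (\ref{max}) and (\ref{gron}), $\|y^0-y^*\|_\infty\le Ce_0$ on $[0,2]$. Take a smooth $\chi(t)\in[0,1]$, equal to $1$ for $t\le1$ and to $0$ for $t\ge2$. Set $\widetilde v=v^*+\chi(v^0-v^*)$, and let $\widetilde w$ be the gates driven by $\widetilde v$ from $w_0$. The residual
\[
R:=I^*-P\widetilde v-\I(\widetilde y)=\I(y^*)-\I(\widetilde y)+\chi\big(\I(y^0)-\I(y^*)\big)-\chi'(v^0-v^*)
\]
vanishes for $t<1$. Lemma 3.1, with reference potential $v^*$, gives
\[
|R|+|\widetilde y-y^*|\le Ce_0e^{-\kappa t}.
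\]
Let $w[q]$ be the gates driven by $\widetilde v+q$ from $w_0$, and put
\[
\F[q]=\I(\widetilde y)-\I(\widetilde v+q,w[q]).
\]
Property (i) is the continuous dependence for (\ref{w}) at fixed $x$. The potential $\widetilde v$ is bounded in terms of $M$ and the target, and has gating rate $\kappa_1$. Hence (ii) follows from Lemma 3.1. Let $q,u$ be given by Theorem 2.1. Then $(\widetilde v+q,w[q])$ is the solution corresponding to $I_C=I^*+u$, and (\ref{mem}) yields (\ref{open}).\finish

The state can likewise be recovered from a record of the patch.

\head{Lemma 3.2.} \textit{Let $y,\widehat y$ be solutions on $[0,T]$ with the same current and with potentials bounded by $M'$. Assume that $v$ satisfies} (\ref{rate}) \textit{and that $|\widehat v-v|\le\varepsilon$ in $(0,T)\times\omega$. For $0<\gamma<\kappa_1$,
\[
\|\widehat y(T)-y(T)\|_\infty\le C\big(e^{-\gamma T}\|\widehat y(0)-y(0)\|_\infty+\varepsilon\big),
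\]
where $C$ depends only on the model and on $\omega,M',C_0,\kappa_1,\gamma$.}

\head{Proof.} Let $e_0$ be the initial distance and $p=\widehat v-v$. By (\ref{gron}), the distance is at most $Ce_0$ for $t\le2$, so we may assume $T\ge2$. Take $\gamma<\kappa<\kappa_1$ and $q=(1-\chi)p$, with $\chi$ as above. Then $\M p\le\M q+Ce_0e^{-\kappa t}$. By Lemma 3.1, $q$ satisfies (\ref{ineq}) with $R_0=Ce_0$. Theorem 2.2 bounds $\M q(T)$, and (\ref{mem}) bounds the gates.\finish

We now define the feedback. The controller knows the model, the target, the current it has applied, and a measurement $v^{\rm obs}$ on $\omega$ with $|v^{\rm obs}-v|\le\varepsilon$, where $\varepsilon\ge0$ is given. Fix a sampling period $T$ and an integer $\ell$, and put $t_j=jT$. The current is always given by (\ref{relay}). For $t<t_\ell$ we take $v^c=v^*$. At each $t_j$, $j\ge\ell$, two operations are performed.
\begin{itemize}
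\item[(F1)] Consider the solutions $\widehat y$ on $[t_{j-\ell},t_j]$ which have the recorded current and satisfy $|\widehat v-v^{\rm obs}|\le\varepsilon$ on $\omega$. Choose one for which $\|\widehat y(t_{j-\ell})-y^*(t_{j-\ell})\|_\infty$ is at most twice the infimum.
\item[(F2)] Let $y^c$ be a solution given by Theorem 3.1 with $y^c(t_j)=\widehat y(t_j)$. Use its potential $v^c$ in (\ref{relay}) on $[t_j,t_{j+1})$.
\end{itemize}
The choice in (F1) is possible: the true solution is a competitor, and a zero infimum is attained, by (\ref{gron}). In (F2), Theorem 3.1 is used with the bound $M+2$ and a fixed rate $\gamma_1\in(\gamma,\kappa^*)$, where $M$ and $\gamma$ are as follows.

\head{Theorem 3.2.} \textit{Let} (i)$_1$--(ii)$_1$ \textit{hold. Let $y^*$ be a target, $0<\gamma<\kappa^*$ and $M\ge\max\{M_0,\|v^*\|_\infty\}$. There is $\rho_0$ such that for each $\rho\ge\rho_0$ one can find $T,\ell,\varepsilon_0,C>0$ with the following property. For every initial state with $\|v_0\|_\infty\le M$, every $\varepsilon\in[0,\varepsilon_0]$ and all choices in} (F1)--(F2), \textit{the closed loop is defined for all $t\ge0$ and
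\begin{equation}\label{closed}
\|y(t)-y^*(t)\|_\infty\le\eta(t):=C\big(e^{-\gamma t}\|y_0-y^*(0)\|_\infty+\varepsilon\big).
\end{equation}
Moreover, for $j\ge\ell$ the sliding mode $v(t,x)=v^c(t,x)$ holds whenever}
\begin{equation}\label{slide}
t_j+\eta(t_j)<t<t_{j+1},\qquad x\in\omega,\qquad \mathrm{dist}(x,\partial\omega)^2>2d\delta\,\eta(t_j).
\end{equation}

\head{Proof.} The parameters are chosen in the order $\rho$, $T$, $\ell$, $\varepsilon_0$. Let $C_1$ be the constant of Theorem 3.1 for $M+2$ and $\gamma_1$, and put
\[
e_*=2M+2,\qquad \rho_0=\|I^*\|_\infty+C_1e_*+3 .
\]
The current $I^c$ of every solution $y^c$ in (F2) satisfies $|I^c|\le\rho_0-3$. Fix $\rho\ge\rho_0$. As long as the loop is defined, (\ref{max}) and (F1) bound $v,v^c,\widehat v$ by a number $M'\ge M$ independent of $T,\ell,\varepsilon$. Let $C_2$ dominate $C(M')$ in (\ref{gron}) and the Lipschitz constants of $\I$ and $h_k$ on this range. Write
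\[
e_j=\|y(t_j)-y^*(t_j)\|_\infty,\qquad D_j=\|\widehat y(t_j)-y(t_j)\|_\infty ,
\]
where $\widehat y$ is the solution chosen at $t_j$. Since $|I^c|\le\rho$, the relay satisfies $(I_C-I^c)(v-v^c)\le0$. Hence, on $[t_j,t_{j+1}]$,
\begin{align}
\|y(t)-y^c(t)\|_\infty&\le e^{C_2T}D_j,\label{a1}\\
\|y(t)-y^*(t)\|_\infty&\le C_1e^{-\gamma_1(t-t_j)}\min\{e_*,e_j+D_j\}+e^{C_2T}D_j.\label{a2}
\end{align}
Fix $\gamma_1<\kappa_1<\kappa_2<\kappa^*$, put $C_3=C_1e_*/\gamma_1+1$, and choose $T\ge\max\{2,C_2\}$ with
\begin{equation}\label{T}
C_1e_*e^{-\gamma_1T}\le\tfrac12,\qquad C_1e^{-\gamma_1T}\le\tfrac14e^{-\gamma T},\qquad C_2C_3/T\le\kappa_2-\kappa_1 .
\end{equation}

We first show that the loop is defined for all times. The potential $v$ has the gating rate $2\gamma_0:=\min_k\min_{[-M',M']}h_k>0$. By (F1), $|\widehat v-v|\le2\varepsilon$ on the patch, and the distance between $\widehat y$ and $y$ at $t_{j-\ell}$ is at most $3e_{j-\ell}$. Lemma 3.2 gives
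\begin{equation}\label{crude}
D_j\le C(e^{-\gamma_0\ell T}e_{j-\ell}+\varepsilon),
\end{equation}
with $C$ independent of $\ell$. As $e_{j-\ell}\le2M'+1$, for large $\ell$ and small $\varepsilon_0$ we have
\begin{equation}\label{small}
e^{C_2T}D_j\le1/T .
\end{equation}
On $[0,t_\ell]$ the maximum principle gives $|v|\le M$, because $M\ge M_0$ and the relay pushes towards $v^*\in[-M,M]$. Suppose that $\|v(t_j)\|_\infty\le M+1$ for some $j\ge\ell$. Then $\|\widehat v(t_j)\|_\infty\le M+2$, so (F2) can be performed. By (\ref{a2}), (\ref{T}) and (\ref{small}), $e_{j+1}\le1$. Thus $\|v(t_{j+1})\|_\infty\le M+1$, and the induction continues.

Next we obtain the rate. For $j\ge\ell$, (\ref{a2}) and (\ref{small}) give $\int_{t_j}^{t_{j+1}}\|v-v^*\|_\infty dt\le C_3$. Since $v^*$ has gating rate $\kappa_2$, for $t_\ell\le s\le t$ we get
\[
\int_s^th_k(v)\,dr\ge\kappa_2(t-s)-C_0-C_2C_3\Big(\frac{t-s}T+2\Big)\ge\kappa_1(t-s)-C_0-2C_2C_3 .
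\]
For $j\ge2\ell$, Lemma 3.2 therefore gives (\ref{crude}) with $\gamma_1$ in place of $\gamma_0$, again with a constant independent of $\ell$. We increase $\ell$ if necessary. Since $\gamma_1>\gamma$, (\ref{a2}) and (\ref{T}) then imply
\[
e_{j+1}\le\tfrac14e^{-\gamma T}e_j+\tfrac14e^{-\gamma(\ell+1)T}e_{j-\ell}+C\varepsilon,\qquad j\ge2\ell .
\]
On $[0,t_\ell]$ we have $\|y-y^*\|_\infty\le Ce_0$, by (\ref{gron}) and $|I^*|\le\rho$. By (\ref{a2}) and (\ref{crude}), $e_j\le C(e_0+\varepsilon)$ for $j\le2\ell$. Induction now gives $e_j\le C(e^{-\gamma t_j}e_0+\varepsilon)$ for all $j$. The same bound holds for $D_j$ by (\ref{crude}), and (\ref{closed}) follows from (\ref{a2}).

It remains to prove the occurrence of the sliding mode. By (\ref{a1}), after enlarging $C$, the function $p=v-v^c$ satisfies $|p|\le\eta(t_j)$ on $[t_j,t_{j+1})$. By (\ref{a1}) and (\ref{small}), $|\I(y)-\I(y^c)|\le1$. At the points of the patch where $p>0$ we thus have
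\[
Pp\le-\rho+(\rho_0-3)+1\le-2 .
\]
Let $(t,x)$ satisfy (\ref{slide}), and let $B$ be the largest ball in $\omega$ centred at $x$. On $(t_j,t)\times B$ consider
\[
b(s,\xi)=t-s+\frac{|\xi-x|^2}{2d\delta}.
\]
We have $b\ge0$, $Pb=-2$, and $b\ge p$ on the parabolic boundary. Testing with $(p-b)^+$ gives $p\le b$, and hence $p(t,x)\le0$. The same argument applies to $-p$.\finish

The next result shows that the finite reaching time of \cite{CEM} is lost as soon as an open part of the membrane is left without control. As in \cite{GI}, the obstruction comes from the lack of smoothing in the memory.

\head{Theorem 3.3.} \textit{Let} (i)$_1$--(ii)$_1$ \textit{hold and let $B$ be a ball with $\overline B\subset\Omega\setminus\overline\omega$. Let $y^*$ be a constant equilibrium. Assume that some index $i$ satisfies $h_i(v^*)=\kappa^*$ and $\partial_{w_i}\I(y^*)\ne0$. Then there are continuous initial states, arbitrarily close to $y^*$, for which no patch current gives $\|v(t)-v^*\|_\infty=O(e^{-\gamma t})$ with $\gamma>\kappa^*$.}

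\medskip
For the classical model the condition on $i$ holds whenever $v^*\notin\{V_{\rm K},V_{\rm Na}\}$.

\head{Proof.} Put $z=w-w^*$. Take $v_0=v^*$ and $z_k(0)=0$ for $k\ne i$. Let $z_i(0)$ be small and continuous, but not H\"older continuous on $\overline B$ for any exponent. Suppose that the stated decay holds. Since $Pv$ is bounded, $\nabla v$ is bounded on $(0,\infty)\times B$. By interpolation,
\[
\|v(t)-v^*\|_{C^\theta(\overline B)}\le Ce^{-\gamma't}\qquad\mbox{for some }\theta>0,\ \gamma'>\kappa^* .
\]
The function $Z_k=e^{\kappa^*t}z_k$ solves
\[
(Z_k)_t=-(h_k(v)-\kappa^*)Z_k+e^{\kappa^*t}G_k(v,w^*).
\]
If $h_k(v^*)>\kappa^*$, then $Z_k\to0$ uniformly. Otherwise, the coefficient and the source are integrable in time with values in $C^\theta(\overline B)$. Hence $Z_k\to A_kz_k(0)+B_k$ uniformly on $\overline B$, where $A_k,B_k\in C^\theta(\overline B)$ and $A_k>0$.

We test (\ref{v}) with $e^{\kappa^*T}\phi(t-T,x)$, where $\phi\in C_c^\infty((0,1)\times B)$, and let $T\to\infty$. The terms containing $v-v^*$ and those quadratic in $z$ disappear. What remains is
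\[
\sum_k\partial_{w_k}\I(y^*)\lim_{t\to\infty}Z_k=0\quad\mbox{in }B .
\]
This forces $z_i(0)\in C^\theta(\overline B)$, a contradiction.\finish

\section{Currents of zero mean}

An electrode outside the cell cannot change the total current through the membrane. Thus, in the core-conductor description of an insulated fibre, extracellular stimulation enters (\ref{v}) as a current with
\begin{equation}\label{zero}
\int_\Omega I_C(t,x)\,dx=0\quad\mbox{for a.e. }t.
\end{equation}
For the system linearized at a constant equilibrium, the spatial means then solve the linearized HH ordinary differential equations with no input. If these are unstable, the linearized system is not stabilizable, even for $\omega=\Omega$. The nonlinear system can nevertheless be steered to the equilibrium.

\head{Theorem 4.1.} \textit{Let} (i)$_1$--(ii)$_1$ \textit{hold. Let $y^*$ be a stationary or time-periodic target whose current satisfies} (\ref{zero}), \textit{and let $0<\gamma<\min\{\kappa^*,g_l\}$. For every initial state there are a patch current satisfying} (\ref{zero}) \textit{and a constant $C$ such that}
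\[
\|y(t)-y^*(t)\|_\infty+\|I_C(t)-I^*(t)\|_\infty\le Ce^{-\gamma t},\qquad t\ge0 .
\]

In contrast with (\ref{open}), we do not claim that $C$ is small when $y_0$ is close to $y^*(0)$.

\head{Proof.} We shall cancel the net current by two corrections inside $\omega$. The first is small and works up to finitely many conditions. The second is concentrated on a small set, lasts a finite time, and enforces these conditions.

Fix $\gamma<\gamma'<\min\{\kappa^*,g_l\}$. Let $y^0$ and $I^0$ be given by Theorem 3.1 with the rate $\gamma'$. Then $J=\int_\Omega I^0dx$ is $O(e^{-\gamma't})$, and $v^0$ has every gating rate below $\kappa^*$. Let $\varphi\in C_c^\infty(\omega)$ be nonnegative with integral $1$. For a Lipschitz function $c(t)$ with $c(0)=0$, let $w^{c\varphi}$ be the gates driven by $v^0+c\varphi$ from $w_0$, and put
\[
\mathcal N_\varphi[c]=c'+\int_\Omega\big(\I(v^0+c\varphi,w^{c\varphi})-\I(y^0)\big)dx .
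\]
If $\varphi,\psi$ are two such profiles with disjoint supports, then $v^0+c\varphi+b\psi$ is the potential of a solution whose current is supported in $\omega$. This current satisfies (\ref{zero}) exactly when
\begin{equation}\label{net}
J+\mathcal N_\varphi[c]+\mathcal N_\psi[b]=0 .
\end{equation}
We fix $\varphi$ now and choose $\psi$ at the end.

Let $\tau>0$ be a period of $y^*$ and $T_0$ a multiple of $\tau$. In $\mathbb R\times L^\infty(\Omega)^K$ consider the linearized system
\begin{equation}\label{lin}
\begin{aligned}
&c'+c\int_\Omega f_1(w^*)\varphi\,dx+\int_\Omega\partial_w\I(y^*)\cdot z\,dx=f,\\
&(z_k)_t=-h_k(v^*)z_k+\partial_vG_k(y^*)\varphi c,\qquad (c,z)(T_0)=0 .
\end{aligned}
\end{equation}
After eliminating $z$, we write it as $\mathcal Lc=f$. Its generator differs from $\mathrm{diag}(-\kappa^*,-h_k(v^*))$ by a norm-continuous family of operators of finite rank. Hence the monodromy operator $U$ is a compact perturbation of an operator of norm at most $e^{-\kappa^*\tau}$. After increasing $\gamma$ slightly, we may assume that $U$ has no spectrum on the circle of radius $e^{-\gamma\tau}$. The spectral projection $\Pi$ for the exterior of this circle has finite rank.

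Let $\mathcal B$ be the space of functions vanishing for $t<T_0$, with the norm $\|e^{\gamma(t-T_0)}f\|_\infty$. Let $X_i(f)$ be the Duhamel integral of $f$ over the $i$th period after $T_0$. Splitting the solution by $\Pi$, we see that it is bounded by $Ce^{-\gamma(t-T_0)}\|f\|_{\mathcal B}$ provided that
\[
\Gamma f:=\sum_{i\ge1}(U|_{\mathrm{ran}\,\Pi})^{-i}\,\Pi X_i(f)=0 .
\]
The series converges geometrically, so $\Gamma(f1_{\{t<S\}})\to\Gamma f$ as $S\to\infty$. As the range of $\Gamma$ is finite dimensional, it is the image of a finite dimensional space $\Theta\subset\mathcal B$ of compactly supported functions. We obtain bounded linear maps $\mathcal C:\mathcal B\to\mathcal B$ and $\mathcal T:\mathcal B\to\Theta$ with
\[
\mathcal L\,\mathcal Cf=f+\mathcal Tf .
\]
By periodicity, their norms can be taken independent of $T_0$.

Put $\mathcal R=\mathcal N_\varphi-\mathcal L$. This operator contains no derivative of $c$, and $\mathcal R[0]=0$. The linearization of $\mathcal N_\varphi$ at $c$ is given by (\ref{lin}) with $y^*$ replaced by $(v^0+c\varphi,w^{c\varphi})$. For small $c$, Lemma 3.1 shows that this changes the coefficients by $O(\|c\|_{\mathcal B}+e^{-\gamma'T_0})$, uniformly for $t\ge T_0$. Since $\gamma<\kappa^*$, the variation of constants formula for $z$ shows that $\mathcal R$ has an arbitrarily small Lipschitz constant on a small ball of $\mathcal B$ when $T_0$ is large. We fix such a $T_0$ and solve $c=\mathcal C(f-\mathcal R[c])$ by contraction. This gives $\varepsilon_1>0$ and, for $\|f\|_{\mathcal B}\le\varepsilon_1$, continuous maps $c(f)\in\mathcal B$ and $\vartheta(f)\in\Theta$ with
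\begin{equation}\label{local}
\mathcal N_\varphi[c(f)]=f+\vartheta(f),\qquad \|\vartheta(f)\|_{\mathcal B}\le1 .
\end{equation}
The equation also shows that $c(f)'\in\mathcal B$.

Now let $\epsilon$ be the measure of the support of $\psi$. The ohmic form of $\I$ gives
\[
\mathcal N_\psi[b]=b'+g(t)b+r(t),\qquad g=\int_\Omega f_1(w^{b\psi})\psi\,dx\in[g_l,\max f_1],
\]
where $|r(t)|\le C\epsilon\|w^{b\psi}(t)-w^0(t)\|_\infty\le C\epsilon$, however large $b\psi$ may be. Take $S>T_0$ beyond the supports of the functions in $\Theta$. For $\theta$ in the closed unit ball of $\Theta$, solve
\[
\mathcal N_\psi[b]=-J-\theta\ \mbox{ on }[0,S],\qquad b(0)=0 .
\]
This is an ordinary differential equation for $(b,w^{b\psi})$, and the bounds on $g$ and $r$ exclude blow-up. Since $g_l>\gamma'$, they give $|b(S)|\le C(e^{-\gamma'S}+\epsilon)$, with $C$ independent of $S,\psi,\theta$. We continue $b$ linearly to zero on $[S,S+1]$, and by zero afterwards. Set
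\[
f_\theta=-J-\theta-\mathcal N_\psi[b].
\]
This function vanishes on $[0,S]$. After $S+1$, both $w^{b\psi}$ and $w^0$ are driven by $v^0$, so their difference decays at the rate $\gamma'$. Hence $\theta\mapsto f_\theta$ is continuous into $\mathcal B$, and
\[
\|f_\theta\|_{\mathcal B}\le C\big(e^{-(\gamma'-\gamma)S}+\epsilon e^{\gamma S}\big).
\]
We choose first $S$ and then $\psi$ so that the right-hand side is at most $\varepsilon_1$. By Brouwer's theorem, $\theta\mapsto\vartheta(f_\theta)$ has a fixed point. For this $\theta$ and $c=c(f_\theta)$, (\ref{local}) becomes (\ref{net}). Finally, $b$ has compact support and $c,c'\in\mathcal B$. Lemma 3.1 and (\ref{v}) therefore give the required decay of the state and of the current.\finish

\end{document}
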